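\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\shell}{shell}
\DeclareMathOperator{\slab}{slab}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Coresets for Projective Clustering from Shells and Slabs}
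\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $(j,k)$-projective clustering, a point set is fitted by $k$ flats of dimension $j$. The main theorem of Tukan, Wu, Zhou, Braverman and Feldman (2022) states that every $P\subseteq\{-\Delta,\ldots,\Delta\}^d$ has a constant-factor $L_\infty$ coreset for this problem of size $(8j^3\log(d\Delta))^{O(jk)}$. We give a short, self-contained proof, with approximation factor $8$ and size at most $(3j\log(d\Delta))^{8jk}$. The main construction cuts the input alternately into shells and slabs around arbitrary pivots. Its analysis needs only Gram--Schmidt orthogonalization and counting.
\end{abstract}

\section{INTRODUCTION}
A coreset is a small part of a data set that can stand in for the whole when the cost of a candidate solution is evaluated. This paper concerns $L_\infty$ coresets, where the cost is the largest distance from a data point to the solution.

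In $(j,k)$-projective clustering, a solution is a union of $k$ affine subspaces of dimension $j$, called $j$-flats. Under the $L_\infty$ cost, the problem is to cover the input by $k$ cylinders of the least possible common radius. Familiar cases are the $k$-line center problem ($j=1$) and covering by $k$ slabs ($j=d-1$). We want a small subset of the input such that any $k$ cylinders that cover the subset also cover the input, once their radius is multiplied by a constant.

\subsection{Related Work}
\citet{HP04} ruled out small coresets for unrestricted inputs, already for two slabs in $\R^3$. For inputs in $\{-\Delta,\ldots,\Delta\}^d$, \citet{EV05} obtained $(1+\varepsilon)$-approximate coresets of size polynomial in $(\log\Delta)/\varepsilon$ when $d$ and $k$ are fixed; see also the account of \citet{FKW19}. For a single linear subspace in high dimension, \citet{EKMWZ24} obtained size $O(j\log^2(n\kappa))$ with factor $O(\sqrt j\log(n\kappa))$, where $n$ is the number of points and $\kappa$ is a condition number.

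The closest work is that of \citet{TWZBF22}, whose Theorem~1.1 we prove here. Their argument treats $k=1$ with the John--L\"owner ellipsoid and Carath\'eodory's theorem. It then follows Edwards and Varadarajan through a double induction, in which coresets for $k-1$ flats are built at each of $j+1$ levels, and it imports their lemma on boxes inside simplices. We know of no later proof of the theorem.

As written, that argument gives less than the theorem states, in two respects. Its base case (Theorem~2.2 of the arXiv version) assumes that the points lie on a $j$-flat, and loses a factor that grows with $j$. Also, its size recurrence $f(k)\le(O(j\log(d\Delta))\,f(k-1))^{j+1}$ (Lemma~2.4) unrolls to an exponent of order $(j+1)^{k-1}$ rather than $jk$. We use neither step.

\subsection{Our Contributions}
We prove the theorem for arbitrary grid inputs, with an absolute approximation factor and with the stated exponent.

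\begin{theorem}[$L_\infty$ coreset for integer $(j,k)$-projective clustering]
\label{thm:main}
Let $1\le j<d$, $k\ge1$ and $\Delta\ge2$ be integers. Every nonempty $P\subseteq\{-\Delta,\ldots,\Delta\}^d$ has a subset $C$ with
\[
|C|\le\big(3j\log(d\Delta)\big)^{8jk}
\]
such that every union $\calF$ of $k$ flats of dimension $j$ in $\R^d$ satisfies
\[
\max_{\bp\in P}\dist(\bp,\calF)\le 8\max_{\bq\in C}\dist(\bq,\calF).
\]
\end{theorem}

The construction is one recursion. It keeps an arbitrary point as a pivot, guesses which flat is nearest to it, cuts the current set into $O(j\log(d\Delta))$ parts, and continues in each part. Once a flat has received $4j$ pivots, the whole current set is close to that flat (Lemma~\ref{lem:single}). The recursion therefore has depth at most $4jk$. This proves the theorem for $k\le\log(d\Delta)$. For larger $k$, the allowed size is so large that a pigeonhole argument suffices. No ellipsoid, convexity theorem or induction on $k$ is needed.

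Several ingredients are borrowed. Dyadic shells around a flat through earlier points, and the use of integrality to count them, come from \citet{EV05}, who also subdivide a final box into small pieces. Guessing the cluster of each new point is the method of \citet{BHI02} and \citet{HV02}. Choosing a pivot and passing to one class is the usual proof of Ramsey's theorem; see \citet{KLNPTV26} for another use of Ramsey arguments in coresets. For large $k$ we use the traversal of \citet{Gon85}. What we add is a slab cut after \emph{every} new direction, together with Lemma~\ref{lem:single}. The slabs keep all Gram--Schmidt coefficients small, so errors do not compound from one direction to the next.

\subsection{Preliminaries}
Logarithms are in base two, $\|\cdot\|$ is the Euclidean norm, and $[k]=\{1,\ldots,k\}$. We fix $j,k,d,\Delta$ and $P$ as in Theorem~\ref{thm:main}, and put
\[
L:=\log(d\Delta)\ge2 .
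\]

\begin{definition}[$L_\infty$ coreset]
A \emph{query} is a union $\calF=H_1\cup\cdots\cup H_k$ of $j$-flats in $\R^d$. Write $\cost(S,\calF):=\max_{\bq\in S}\dist(\bq,\calF)$. A nonempty set $C\subseteq P$ is a \emph{$\xi$-coreset} if $\cost(P,\calF)\le\xi\cost(C,\calF)$ for every query $\calF$.
\end{definition}

A \emph{list} is a sequence $T=(\bx_1,\by_1,\bx_2,\by_2,\ldots)$ of at most $4j$ points of $P$. Its length may be odd, and points may repeat. We apply Gram--Schmidt orthogonalization to the differences $\by_i-\bx_i$. That is, we let $\pi_i$ be the orthogonal projection onto $\Span\{\by_\ell-\bx_\ell:\ell<i\}^\perp$ and set
\[
\bu_i:=\pi_i(\by_i-\bx_i),\qquad c_i(\bz):=\langle\bz,\bu_i\rangle/\|\bu_i\|^2,
\]
with $c_i:=0$ when $\bu_i=0$. The vectors $\bu_i$ are pairwise orthogonal, the functions $c_i$ are linear, and
\begin{equation}
\label{eq:gs}
\bz=\pi_i(\bz)+\sum_{\ell<i}c_\ell(\bz)\,\bu_\ell\qquad\text{for all }\bz\in\R^d.
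\end{equation}

\section{$L_\infty$ CORESETS FOR PROJECTIVE CLUSTERING}
Section~\ref{sec:one} shows how $4j$ points can certify that another point is close to a flat. Section~\ref{sec:many} collects such certificates into a coreset. Section~\ref{sec:large} handles large $k$ and completes the proof.

\subsection{A Certificate for $(j,1)$-Projective Clustering}
\label{sec:one}
To each entry of a list we attach a function on $P$, called its \emph{label}. The labels of $\bx_i$ and $\by_i$ are, respectively,
\[
\shell_i(\bq):=\big\lfloor\log\|\pi_i(\bq-\bx_i)\|^2\big\rfloor
\qquad\text{and}\qquad
\slab_i(\bq):=\big\lfloor 6j\,c_i(\bq-\bx_i)\big\rfloor,
\]
where $\lfloor\log0\rfloor:=-\infty$. A label is determined by its entry and the earlier entries, so it does not change when the list is extended.

\begin{definition}[Tracking]
A list \emph{tracks} a point $\bp\in P$ if the label of each entry takes the same value at $\bp$ as at every later entry of the list.
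\end{definition}

Suppose that a list tracks $\bp$ and has at least $2i$ entries. Then $\shell_i(\bp)=\shell_i(\by_i)$, so
\begin{equation}
\label{eq:shell}
\|\pi_i(\bp-\bx_i)\|\le\sqrt2\,\|\bu_i\|.
\end{equation}
(If the common value is $-\infty$, both sides are zero.) For $\ell<i$, the label $\slab_\ell$ takes the same value at $\bx_i$, $\by_i$ and $\bp$, so
\begin{equation}
\label{eq:slab}
|c_\ell(\bz)|\le\frac1{6j}\qquad\text{for }\ell<i\text{ and }\bz\in\{\by_i-\bx_i,\ \bp-\bx_i\}.
\end{equation}

We combine these two inequalities with the fact that, among $2j$ orthogonal directions, one makes an angle of at least $45^\circ$ with any given $j$-flat.

\begin{lemma}[Certificate]
\label{lem:single}
If a list $T$ with $4j$ entries tracks $\bp$, and all its entries are within distance $r$ of a $j$-flat $H$, then $\dist(\bp,H)\le8r$.
\end{lemma}

\begin{proof}
Let $V$ be the linear subspace parallel to $H$, and let $N(\bz):=\dist(\bz,V)$. This is a seminorm with $N(\bz)\le\|\bz\|$, and $N(\by_i-\bx_i)\le2r$ for all $i\in[2j]$. Put $M:=\max_iN(\bu_i)$. By \eqref{eq:gs} and \eqref{eq:slab},
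\begin{equation}
\label{eq:error}
N(\bz-\pi_i(\bz))\le2j\cdot\frac{M}{6j}=\frac M3\qquad\text{for }\bz\in\{\by_i-\bx_i,\ \bp-\bx_i\}.
\end{equation}
Taking $\bz=\by_i-\bx_i$ gives $N(\bu_i)\le2r+M/3$ for every $i$. Hence $M\le3r$.

Next, some index $i$ satisfies $\|\bu_i\|\le\sqrt2\,N(\bu_i)$. This is clear if some $\bu_i$ is zero. Otherwise the vectors $\hat\bu_i:=\bu_i/\|\bu_i\|$ are orthonormal. For an orthonormal basis $\bb_1,\ldots,\bb_j$ of $V$, Bessel's inequality gives
\[
\sum_{i=1}^{2j}\big(1-N(\hat\bu_i)^2\big)=\sum_{s=1}^{j}\sum_{i=1}^{2j}\langle\hat\bu_i,\bb_s\rangle^2\le j,
\]
so $N(\hat\bu_i)^2\ge1/2$ for some $i$.

For this index, \eqref{eq:shell} yields $\|\pi_i(\bp-\bx_i)\|\le2M$. Now \eqref{eq:error} with $\bz=\bp-\bx_i$ gives
\[
\dist(\bp,H)\le\dist(\bx_i,H)+N(\bp-\bx_i)\le r+2M+\frac M3\le8r.\qedhere
\]
\end{proof}

\subsection{$L_\infty$ Coreset for $(j,k)$-Projective Clustering}
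\label{sec:many}
Algorithm~\ref{alg:cut} maintains one list for each of the $k$ unknown flats. In this subsection, $C$ is its output when it is started with $Q=P$ and $k$ empty lists. Thus $C$ is the set of all pivots chosen during the recursion.

\begin{algorithm}[htb]
\caption{$\textsc{Cut}(Q;T_1,\ldots,T_k)$}
\label{alg:cut}
\DontPrintSemicolon
\KwIn{A nonempty set $Q\subseteq P$ and $k$ lists}
\KwOut{A subset of $Q$}
\If{one of the lists has $4j$ entries}{\Return{$\emptyset$}\;}
Choose any pivot $\bv\in Q$ and set $S:=\{\bv\}$\;
\For{each $a\in[k]$}{
  $T_a':=$ the list $T_a$ with $\bv$ appended\;
  Partition $Q$ by the value of the label of the last entry of $T_a'$\label{line:cut}\;
  \For{each nonempty part $Q'$}{
    $S:=S\cup\textsc{Cut}(Q';T_1,\ldots,T_{a-1},T_a',T_{a+1},\ldots,T_k)$\;
  }
}
\Return{$S$}\;
\end{algorithm}

After an entry is appended, the recursion passes to a set on which the label of that entry is constant. All later sets and pivots on the same branch lie in this set. Therefore
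\begin{equation}
\label{eq:inv}
\text{in every call, each of the lists $T_a$ and $T_a'$ tracks every point of $Q$.}
\end{equation}

\begin{lemma}[Coreset size]
\label{lem:size}
$|C|\le(9jkL)^{4jk}$.
\end{lemma}

\begin{proof}
We first show that Line~\ref{line:cut} creates at most $9jL$ parts. Let $\bp\in Q$.

Suppose that the last entry of $T_a'$ is $\by_i$. Since $\langle\bp-\bx_i,\bu_i\rangle=\langle\pi_i(\bp-\bx_i),\bu_i\rangle$, statements \eqref{eq:inv} and \eqref{eq:shell} give $|c_i(\bp-\bx_i)|\le\sqrt2<3/2$. So $\slab_i$ takes at most $18j\le9jL$ values on $Q$.

Suppose that the last entry is $\bx_i$. A difference of two points of $P$ is an integer vector of squared length at most $D:=4d\Delta^2\le2^{3L}$. From the vectors $\by_\ell-\bx_\ell$ with $\ell<i$, choose a basis $\bw_1,\ldots,\bw_s$ of their span; here $s\le2j-1$. Let $G$ denote the Gram determinant, which is the squared volume of the parallelepiped spanned by its arguments (and is $1$ if there are none). Volume is base times height, so
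\[
\|\pi_i(\bp-\bx_i)\|^2=\frac{G(\bw_1,\ldots,\bw_s,\bp-\bx_i)}{G(\bw_1,\ldots,\bw_s)}.
\]
The numerator is an integer, the denominator is at most $D^s$, and the left side is at most $D$. The left side is therefore either zero or in $[D^{1-2j},D]$. So $\shell_i$ takes at most $2j\log D+3\le9jL$ values, counting $-\infty$.

Each call thus makes at most $9jkL$ recursive calls. A call at depth $t$ has $t$ list entries in total, so it chooses a pivot only if $t<4jk$. Hence $|C|\le\sum_{t=0}^{4jk-1}(9jkL)^t\le(9jkL)^{4jk}$.
\end{proof}

\begin{lemma}[Approximation]
\label{lem:approx}
$C$ is an $8$-coreset.
\end{lemma}

\begin{proof}
Fix a point $\bp\in P$ and a query $\calF=H_1\cup\cdots\cup H_k$, and let $r:=\cost(C,\calF)$. We follow one branch of the recursion. In each call, take an index $a$ with $\dist(\bv,H_a)\le r$, which exists because $\bv\in C$, and take the part $Q'$ that contains $\bp$. The branch ends when some list $T_a$ has $4j$ entries. These entries are all within distance $r$ of $H_a$, and $T_a$ tracks $\bp$ by \eqref{eq:inv}. Lemma~\ref{lem:single} gives $\dist(\bp,H_a)\le8r$.
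\end{proof}

\subsection{$L_\infty$ Coreset for Large $k$}
\label{sec:large}
The factor $k$ in the base of Lemma~\ref{lem:size} is harmless when $k\le L$. When $k>L$, we can afford a size polynomial in $(d\Delta)^j$, which is easy to achieve.

\begin{lemma}
\label{lem:large}
$P$ has a $5$-coreset of size at most $m:=k(4d\Delta)^j+1$.
\end{lemma}

\begin{proof}
If $|P|\le m$, take $P$ itself. Otherwise start from any point of $P$, and repeatedly add a point of $P$ farthest from those already chosen, until the chosen set $C$ has $m$ points. Let $\rho:=\max_{\bp\in P}\dist(\bp,C)$. By the greedy rule, any two points of $C$ are at least $\rho$ apart. By integrality, $\rho\ge1$.

Fix a query $\calF$ and let $r:=\cost(C,\calF)$. Since $P$ lies in a ball of radius $\sqrt d\,\Delta$, its orthogonal projection onto each of the $k$ flats lies in a $j$-dimensional cube of side $2\sqrt d\,\Delta$. Divide each cube into $(4d\Delta)^j$ subcubes of side $1/(2\sqrt d)$, and hence of diameter at most $1/2$. Project each point of $C$ onto a nearest flat of $\calF$. Two of the $m$ points land in the same subcube, so
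\[
\rho\le2r+\tfrac12\le2r+\tfrac\rho2 .
\]
Thus $\rho\le4r$, and $\cost(P,\calF)\le\rho+r\le5r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k\le L$, Lemmas~\ref{lem:size} and~\ref{lem:approx} give an $8$-coreset of size at most $(9jL^2)^{4jk}\le(3jL)^{8jk}$. If $k>L$, then $4d\Delta\le2^{k+2}\le2^{3k}$, and Lemma~\ref{lem:large} gives a $5$-coreset of size at most $(k+1)2^{3jk}\le2^{4jk}\le(3jL)^{8jk}$.
\end{proof}

\section{APPLICATIONS}
\citet{TWZBF22} apply their theorem to other loss functions and, through sensitivity sampling, to sums of losses. We record the bounds that Theorem~\ref{thm:main} supplies for these purposes. The second follows from the peeling argument of \citet{VX12}.

\begin{corollary}[Loss functions and total sensitivity]
Let $f:[0,\infty)\to[0,\infty)$ be non-decreasing, and let $\gamma\ge1$ satisfy $f(8t)\le\gamma f(t)$ for all $t\ge0$. Then the set $C$ of Theorem~\ref{thm:main} satisfies $\max_{\bp\in P}f(\dist(\bp,\calF))\le\gamma\max_{\bq\in C}f(\dist(\bq,\calF))$ for every query $\calF$. Moreover, with $n=|P|$ and $0/0:=0$,
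\[
\sum_{\bp\in P}\ \sup_{\calF}\frac{f(\dist(\bp,\calF))}{\sum_{\bq\in P}f(\dist(\bq,\calF))}\le\gamma\,(3jL)^{8jk}(1+\ln n).
\]
\end{corollary}

\begin{proof}
For the first claim, apply $f$ to the inequality of Theorem~\ref{thm:main}. For the second, partition $P$ into $C_1,C_2,\ldots$, where $C_i$ is the coreset given by the theorem for $P\setminus(C_1\cup\cdots\cup C_{i-1})$. Let $\bp\in C_i$ and let $\calF$ be a query. By the first claim, each of $C_1,\ldots,C_i$ contains a point $\bq$ with $f(\dist(\bq,\calF))\ge f(\dist(\bp,\calF))/\gamma$. So the term of $\bp$ is at most $\gamma/i$. Summing over the at most $n$ sets $C_i$ gives the bound.
\end{proof}

\textbf{Time complexity.}
Both constructions are deterministic and take time linear in $n$. In Algorithm~\ref{alg:cut}, a point belongs to at most $k^t$ of the sets at depth $t$, so there are at most $4jk\cdot k^{4jk}\,n$ label evaluations. The traversal in Lemma~\ref{lem:large} computes at most $mn$ distances.

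\section{CONCLUSIONS AND FUTURE WORK}
Alternating shell and slab cuts give a constant-factor $L_\infty$ coreset for integer projective clustering by elementary means. For fixed $j$ and $k$, its size is polylogarithmic in $d$ and $\Delta$.

We have not optimized the factor $8$, but a standard example shows that at this size it cannot go below $\sqrt2$. Let $\be_1,\ldots,\be_d$ be the standard basis and let $P=\{\be_1,\ldots,\be_{d-j}\}$. For $i\le d-j$, the flat $-\be_i+\Span\{\be_{d-j+1},\ldots,\be_d\}$ is at distance $2$ from $\be_i$ and at distance $\sqrt2$ from the other points of $P$. A factor below $\sqrt2$ therefore requires all $d-j$ points. We leave open the best constant, and whether the exponent of $\log(d\Delta)$ must be of order $jk$.

\end{document}
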